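# Overlap Control in Statistical Data Bases: Sharp Bounds for Large Overlap and for Many Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who knows no data in advance may ask for sums of exactly $k$ records, provided any two of his queries share at most $r$ records. Reiss asked whether about $2k/r$ queries can then disclose a record and, if not, whether his $O(\sqrt k)$ bound is optimal when $k/r$ is constant. Both answers are negative.

Let $L=\ln k/\ln\ln k$ and fix $\varepsilon>0$. If $k/r=o(\sqrt L)$, then $(2+o(1))L$ queries are necessary and sufficient in a data base of at least $(1+\varepsilon)k^2/r$ records, while one of at most $(1-\varepsilon)k^2/r$ records cannot be compromised at all. The formula $(2+o(1))L$ holds in no wider range of $k/r$. We also show that, for every $r\le k$ above an absolute constant and every $d$ with $L\le d\le k$, disclosing $d$ records of a sufficiently large data base takes $\Theta(d+(k/r)\sqrt d)$ queries.

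## 1. Introduction

A statistical data base should answer questions about groups while concealing individuals. One of the earliest safeguards is to fix the size $k$ of a query and to limit the overlap of two queries to $r$ records. Its strength is measured by $S(n,k,r,\ell)$, the least number of sum or mean queries that reveal a new value when there are $n$ records and $\ell$ values are already known.

Dobkin, Jones and Lipton [1] introduced this measure and proved $S(n,k,1,0)\le 2k-1$ for $n\ge k^2-k+1$. Reiss [2] proved $S(n,k,r,\ell)\ge(2k-\ell-1)/r$ and showed that this bound is attained in many cases with $\ell\ge1$. The basic case $\ell=0$ resisted. When $r$ is a constant fraction of $k$ his lower bound is a constant, whereas his attacks, given for $k$ of special forms, use order $\sqrt k$ queries. He asked whether either bound is the truth.

Throughout the paper we write
$$m=\frac kr,\qquad L=\frac{\ln k}{\ln\ln k},\qquad \Lambda=\frac{\ln k}{\ln(m+\ln k)}\le L .$$

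Theorem 1 settles Reiss's problem. For $m\le\sqrt L$ and $n\ge(1+\varepsilon)k^2/r$, with $\varepsilon$ fixed, it gives
$$S(n,k,r,0)=(2+o(1))L+\Theta(m^2).$$
Thus restricting the overlap buys asymptotically nothing until $r$ falls to the order of $k/\sqrt L$. For $m=o(\ln k)$ the theorem also shows that $n=k^2/r$ is the sharp threshold between absolute security and compromise.

Theorem 2 treats every overlap above an absolute constant, with $n$ unrestricted. It shows that $\Theta(d+m\sqrt d)$ queries are needed to disclose $d$ records when $\Lambda\le d\le k$, and that $O(\Lambda+m\sqrt\Lambda)$ queries disclose one. For a single record and intermediate $m$, a gap of $O(\sqrt\Lambda)$ remains between our bounds.

The closest later work concerns zero-one matrices and places no restriction on overlap. Alon and Vũ [3], extending a construction of Håstad, found zero-one matrices of order $t$ whose inverses have entries of size $t^{t/2-o(t)}$. Recently [4, Theorem 5.2] gave, for every $k$, a zero-one matrix $M$ of order $(2+o(1))L$ and determinant $\pm k$ such that $M^{-1}\mathbf 1$ is nonnegative and has an entry $1/k$. Repeating its columns according to $kM^{-1}\mathbf 1$ yields an attack with $(2+o(1))L$ queries when any overlap is allowed. What is new here is how to carry out such arithmetic under an overlap restriction, and what the restriction costs. Our proofs are self-contained.

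## 2. An Example

Consider the following five queries of size five on nine records.

```
QUERY   RECORDS      WEIGHT
  1     A F G H I       3
  2     A B C D E       2
  3     C D E F G      -1
  4     C D E H I      -1
  5     B F G H I      -2
```

The weighted sum of the five responses is five times the value of $A$. To see this, look at the set of queries containing each record. For $B$ it is $\{2,5\}$, for $C$ it is $\{2,3,4\}$, and so on. Each of these sets has total weight zero, except the set $\{1,2\}$ belonging to $A$.

The example shows both of the user's difficulties. First, the weight at the target is necessarily $k$ times the sum of all the weights, so the queries must encode the integer $k$. Second, a compact encoding tends to produce large overlaps: queries 1 and 5 share four of their five records. We shall encode $k$ with a small fraction of the records of each query, and fill the rest with records that are well spread and impose few conditions on the weights.

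## 3. The Model

A data base consists of $n$ records holding real values. A query is a set of $k$ records, and its response is their sum. A family of queries is *allowed* if any two share at most $r$ records, where $1\le r\le k$. A record is *disclosed* if the responses determine its value. This happens exactly when its unit vector is a linear combination of the incidence vectors of the queries.

**Definition:** $S(n,k,r,0)$ is the least size of an allowed family that discloses a record, or $\infty$ if there is none. $S_d(k,r)$ is the least size of an allowed family that discloses at least $d$ records, with $n$ unrestricted.

The *type* of a record is the set of queries containing it. We describe a family by listing the types of its records. Given weights $\alpha$ on the queries, write $\alpha(R)=\sum_{i\in R}\alpha(i)$, and call $R$ *null* if $\alpha(R)=0$. A record is disclosed if and only if some weighting makes its type non-null and the type of every other record null.

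We write $1_R$ for the indicator vector of $R$. For an allowed family of $t$ queries, double counting gives
$$\sum|R|=tk,\qquad \sum|R|^2\le tk+t(t-1)r, \tag{1}$$
where the sums run over the types of all records. Constants in $O(\cdot)$ are absolute in all proofs.

## 4. Lower Bounds

Our first bound combines Hadamard's inequality, as used in [3,4], with the standard estimate $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\sum G_{ij}^2$ for symmetric matrices (see [5,6]). Small overlap forces many independent types to be small, and this reduces the determinant.

**Lemma 1:** Let $m$ be real, $1\le m\le k$. Suppose $t$ queries with overlaps at most $k/m$ disclose a record, and no proper subfamily discloses one. Then
$$2\ln k\le t\,(\ln t-\theta\ln m+3),\qquad\text{where }\theta=\frac{m^2}{m^2+t}. \tag{2}$$

**Proof:** Put $r=k/m$, let $V$ be the type of the target, and let $\alpha$ be a weighting that discloses it. In a query of nonzero weight, every record but the target lies in a second query. Hence $k-1\le(t-1)r$, and so $t\ge m$. The number $\gamma=1+(t-1)/m$ therefore satisfies $1\le\gamma\le\min(t,2t/m)$.

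By minimality the queries are linearly independent, so the types span $\mathbb R^t$. The types of the records other than the target span the hyperplane $\alpha^\perp$. Choose a basis $R_1,\dots,R_t$ greedily among the types, in order of increasing size. It must include $V$.

The vector $1_V$ equals $k\mathbf 1$ minus the sum of the types of all other records. So the determinant of the basis is $k$ times the determinant obtained on replacing $1_V$ by $\mathbf 1$. It is thus a nonzero multiple of $k$, and Hadamard's inequality gives
$$2\ln k\le\sum_j\ln|R_j|=\int_1^t\bigl(t-\rho(x)\bigr)\frac{dx}{x},$$
where $\rho(x)$ is the rank of the types of size at most $x$.

For $x\ge\gamma$ let $G=\sum 1_R1_R^{\mathsf T}$, summed over the records with $|R|\le x$. By (1) the omitted types have total size at most $tk\gamma/x$, so $\operatorname{tr}G\ge tk(1-\gamma/x)$. Also $\sum G_{ij}^2\le tk^2+t^2r^2$. Hence
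$$\rho(x)=\operatorname{rank}G\ge\theta t(1-\gamma/x)^2\ge\theta t(1-2\gamma/x).$$
It follows that
$$\int_1^t\rho(x)\frac{dx}x\ge\theta t\bigl(\ln(t/\gamma)-2\bigr)\ge\theta t(\ln m-3),$$
which proves (2). ∎

**Lemma 2:** For $k\ge16$, $S_d(k,r)\ge\max\bigl(d,\;m\sqrt{d/8}\bigr)$.

**Proof:** Suppose $t$ queries disclose a set $T$ of $d$ records. Their span contains the $d$ unit vectors of $T$. So $t\ge d$, and the queries restricted to the complement of $T$ have rank at most $t-d$. If $d\ge m^2/8$ we are done. Otherwise $dr\le k^2/8$.

Call a query *heavy* if more than half its records lie in $T$, and let $j$ queries be heavy. Count their incidences with $T$ and apply the Cauchy–Schwarz inequality:
$$(jk/2)^2\le d(jk+j^2r).$$
Since $dr\le k^2/8$, this gives $j\le 8d/k\le d/2$.

Restrict the other queries to the complement of $T$ and scale them to unit length. Their Gram matrix is $I+E$, where $|E_{ii'}|\le2/m$. Its nullity is at least $(t-j)-(t-d)\ge d/2$. So $E$ has at least $d/2$ eigenvalues equal to $-1$, and
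$$d/2\le\sum E_{ii'}^2\le4t^2/m^2.\qquad∎$$

## 5. Counters

We next build the part of the attack that encodes a large integer. For the moment a type may occur a negative number of times.

**Definition:** A *counter* for a positive integer $K$ consists of a finite set $U$ with rational weights $\alpha$, an element $u\in U$ of weight 1, a set $V\subseteq U$, and a list of null sets $R\subseteq U$ with integer coefficients $c_R$, such that
$$K\,1_{\{u\}}+1_V+\sum_Rc_R1_R=0. \tag{3}$$
Its *cost* is $\sum|c_R|$. It *fits in $h$ groups of size $s$* if $U$ can be split into at most $h$ sets of size at most $s$, on each of which $\alpha$ is constant.

Applying $\alpha$ to (3) shows that $\alpha(V)=-K$.

**Lemma 3:** For integers $s\ge2$ and $K\ge1$ there is a counter for $K$ of cost at most $5K$ that fits in $\lceil\log_sK\rceil+3$ groups of size $s$.

**Proof:** Put $j=\lceil\log_sK\rceil$. Let $U$ be the disjoint union of $P_0=\{u\}$ and sets $P_1,\dots,P_{j+2}$ of size $s$. Give each member of $P_{i+1}$ the weight $-\alpha(P_i)$.

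Define $K_0=K$ and $K_{i+1}=\lceil-K_i/s\rceil$. Then $|K_i|\le\lceil K/s^i\rceil$, so $|K_j|\le1$ and $K_{j+2}=0$. For $0\le i\le j+1$, put into $V$ exactly $sK_{i+1}+K_i$ members of $P_{i+1}$; this number lies between $0$ and $s-1$. For $v\in P_{i+1}$, give the null set $P_i\cup\{v\}$ the coefficient $K_{i+1}-1_V(v)$.

These $s$ coefficients sum to $-K_i$, and (3) follows coordinate by coordinate. No two of them have opposite signs, so the cost is $\sum_{i\le j+1}|K_i|\le2K+j+2\le5K$. ∎

For the sharp constant we need a large radix without large groups. Hadamard matrices provide it. They also serve as radices in [7, Lemma 6.8], and zero-one systems of the size below are known from [4,7]. We give a direct construction because we also need a bound on the cost.

**Lemma 4:** For all sufficiently large $K$ there is a counter for $K$ of cost at most $10K$ with $|U|=(2+o(1))\ln K/\ln\ln K$.

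**Proof:** Let $b$ be the largest power of two not exceeding $\ln K/(\ln\ln K)^2$. Index a zero-one matrix $B$ by the $4b-1$ nonzero binary vectors of length $\log_2(4b)$, and let its entries be their inner products modulo 2. Each column has $2b$ ones, and two columns share $b$ ones. Thus $B^{\mathsf T}B=b(I+J)$, where $J$ is the all-ones matrix. Single out one column, called $*$.

Let $T$ be the least multiple of $4b-2$ with $b^T>K$. Let $\delta_1,\dots,\delta_T$ be the base $b$ digits of $K$, most significant first. Divide $\{0,\dots,T-1\}$ into batches of size $4b-2$, and identify each batch with the columns other than $*$.

Introduce unknowns $e_1,\dots,e_b,x_0,\dots,x_T,x'$ and the equations
$$e_l+1=0\quad(1\le l\le b),\qquad x_0=0,\qquad x'+x_T=0 .$$
For each batch let $\xi$ be the vector with entry $x_i$ at each index $i$ of the batch and $0$ at $*$. Introduce a vector $y$ of $4b-1$ new unknowns, a new unknown $z$, and the equations
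$$y+B\xi=0,\qquad z+(B^{\mathsf T}y)_*=0,$$
$$x_{i+1}+(B^{\mathsf T}y)_i+z+e_1+\dots+e_{\delta_{i+1}}=0\quad(i\text{ in the batch}).$$
Each left side is a sum of distinct unknowns and a constant $0$ or $1$. The number of equations and the number of unknowns are both
$$b+T+2+\frac{4bT}{4b-2}=(2+o(1))\frac{\ln K}{\ln\ln K}.$$

Let $\sigma$ be the sum of the entries of $\xi$. The equations force $B^{\mathsf T}y=-b\xi-b\sigma\mathbf 1$ and $z=b\sigma$, so the last family becomes $x_{i+1}=bx_i+\delta_{i+1}$. The system therefore has a unique solution. It is integral, with $x_i=\lfloor K/b^{T-i}\rfloor$ and $x'=-K$.

We have $\sum_{i<T}x_i\le2K/b\le K$. The absolute values of the unknowns $y,z$ of one batch total $3b\sigma$, and so total at most $6K$ over all batches. Hence the absolute values of all unknowns total at most $b+3K+6K\le10K$.

Let $U$ consist of the equations and one further element $u$, and let $V$ be the set of equations with constant 1. For each unknown let $R$ be the set of equations in which it occurs, with $u$ added in the case of $x'$, and let $c_R$ be its value. Then (3) holds. Since the matrix of the system is nonsingular, so is its transpose, and there are rational weights with $\alpha(u)=1$ that make every $R$ null. ∎

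## 6. Padding

We must bring every query up to size $k$ using null types that are well spread, although the counter has already prescribed the weights. The next lemma shows that arbitrary weights can be accommodated. It uses the familiar fact, on which Reed–Solomon codes rest, that polynomials of low degree rarely agree.

**Lemma 5:** Let $h\ge1$ be an integer and $w\ge1$ a real number. There are a positive integer $s\ge w/\sqrt h$, a set $W$ containing $h$ disjoint *free groups* of size $s$, and a sequence $\pi_1,\pi_2,\dots$ of partitions of $W$, with the following properties.

(i) $|W|\le h+O(w^2+h^{2/3})$, and also $|W|=O(h+w\sqrt h)$.

(ii) Any rational weights that are constant on each free group extend to weights on $W$ for which every block of every $\pi_\nu$ is null.

(iii) For every $k$, two distinct elements share a block in at most $k/(2w)+O(1+h/w)$ of the partitions $\pi_1,\dots,\pi_k$.

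(iv) The sequence contains at most $2|W|$ different partitions.

**Proof:** We choose two powers of two, $p$ and $s$.

- If $w\le\sqrt h$, let $s=1$ and take the least $p\ge\max(4w,2h^{1/3})$.
- If $w>\sqrt h$, take the least $p\ge2\sqrt h$ and then the least $s\ge4w/p$.

Put $a=p+\lceil h/p\rceil$. In both cases
$$ps\ge4w,\qquad s\ge w/\sqrt h,\qquad a\le p^2,\qquad ap\le h+p^2+p=O(h).$$
Let $E$ be the binary vector space with $s$ elements, and let $W=\{1,\dots,a\}\times\mathbb F_p\times E$. In the first case $|W|\le h+O(w^2+h^{2/3})=O(h)$. In the second, $|W|=O(w\sqrt h)=O(w^2)$. This proves (i). The *groups* are the sets $\{(i,c)\}\times E$.

Choose distinct polynomials $f_1,\dots,f_a$ over $\mathbb F_p$, each of degree at most two and with constant term zero. Let $q$ be the least power of two with $q\ge\max(a,s)$. Choose distinct $\iota_1,\dots,\iota_a\in\mathbb F_q$ and an additive surjection $\phi:\mathbb F_q\to E$. For each $(e,\lambda)\in\mathbb F_p\times\mathbb F_q$, partition the elements $(i,c,z)$ of $W$ according to the value of
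$$\bigl(f_i(e)+c,\;\phi(\lambda\iota_i)+z\bigr).$$
Let $\pi_1,\pi_2,\dots$ run cyclically through these $pq\le2|W|$ partitions. This gives (iv).

Each block has exactly one element for each $i$. Two elements with different $i$ share a block for at most two values of $e$ and exactly $q/s$ values of $\lambda$. Among the first $k$ partitions they therefore share a block at most
$$\Bigl(\frac k{pq}+1\Bigr)\frac{2q}s\le\frac k{2w}+2+\frac{4a}s$$
times. Since $4a/s\le ap/w=O(h/w)$, we have (iii).

Finally, give all members of group $(i,c)$ a common weight $\beta(i,c)$. A block on which $f_i(e)+c=y$ has weight $\sum_i\beta(i,y-f_i(e))$, which depends only on $(e,y)$. So only $p^2$ homogeneous linear equations are needed to make all blocks null. There are $ap\ge p^2+h$ unknowns $\beta(i,c)$, and hence some $h$ of them can be prescribed freely. Their groups are the free groups, and (ii) holds. ∎

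We now join a counter to this padding. The set $W$ is itself null, so a negative copy of a null set $R$ can be replaced by a positive copy of $W\setminus R$ if we omit one partition. Complementing columns in this way is a device also used in [3,4].

**Lemma 6:** There is an absolute constant $C_0$ with the following property. Let $h,w,s,W$ be as in Lemma 5, and let $k\ge C_0\max(h,w)$ and $1\le d<h$. Put $g=\lceil50w\rceil$ and $K=\lfloor k/g\rfloor$. Suppose some counter for $K$ of cost at most $10K$ fits in $h-d$ groups of size $s$. Then there are $|W|+2g-1$ queries of size $k$, with overlaps at most $k/w$, that disclose $d$ records.

**Proof:** *The queries.* Embed the counter in $h-d$ free groups, with constant weight within each. Choose elements $v_0,\dots,v_{d-1}$, one from each remaining free group. Add the set $\{v_0,\dots,v_{d-1}\}$ to the counter's list with coefficient $-1$. For the enlarged list,
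$$K1_{\{u\}}+1_V+\sum_{i=0}^{d-1}1_{\{v_i\}}+\sum_Rc_R1_R=0. \tag{4}$$
Let $N=\sum_{c_R<0}|c_R|$, so that $N\le10K+1\le k$.

The queries are the elements of $W$ together with two further sets
$$G^+=\{i^+:i\in\mathbb Z_g\},\qquad G^-=\{i^-:i\in\mathbb Z_g,\ i\ne0\}.$$

*The records.* There are $k$ *layers* of records. Layer $\nu$ has one record of type $\{i^-,(i+\nu)^+\}$ for each $i\ne0$. If $\nu\le k-N$, it also has one record for each block of $\pi_\nu$, with that block as its type.

Layer $\nu$ covers all of $G^+\cup G^-$ except $(\nu\bmod g)^+$. So each member of $G^+$ is missed by $K$ or $K+1$ layers. Let $G'$ be the set of the $k-gK$ members that are missed $K+1$ times. We add the following *special* records:

- $K$ records of type $G^+\cup\{u\}$;
- $c_R$ records of type $R$ whenever $c_R>0$;
- $|c_R|$ records of type $W\setminus R$ whenever $c_R<0$;
- one record $X_0$ of type $V\cup\{v_0\}\cup G'$;
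- one record $X_i$ of type $\{v_i\}$ for each $1\le i<d$.

*Sizes.* The queries in $G^+\cup G^-$ have size $k$ by the choice of $G'$. A query in $W$ has $k-N$ records in the layers and, by (4), exactly $N$ special records.

*Overlaps.* Apart from $X_1,\dots,X_{d-1}$, which create no overlap, there are at most $11K+2$ special records. Here $K\le k/(50w)$. In the layers, two queries outside $W$ share at most $K+1$ records, and a query in $W$ shares none with a query outside it. By Lemma 5(iii), two queries in $W$ share at most $3k/(4w)$ records in the layers if $C_0$ is large. So for large $C_0$ every overlap is at most $0.97k/w+2\le k/w$.

*Disclosure.* Extend the counter's weights to the groups that contain it, and give the other free groups weight zero. Extend to $W$ by Lemma 5(ii). Give weight $-1/g$ to each member of $G^+$ and $1/g$ to each member of $G^-$. The set $W$ is a union of blocks and so is null. It follows that every record but $X_0$ has null type. The type of $X_0$ has weight
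$$-K-\frac{k-gK}g=-\frac kg\ne0,$$
so $X_0$ is disclosed.

For $1\le i<d$ use instead weight $1$ on the group of $v_i$, weight $-1$ on the group of $v_0$, and weight zero on the other free groups and on $G^+\cup G^-$. Extend again by Lemma 5(ii). The weighted sum of the responses is the value of $X_i$ minus the value of $X_0$. Hence $X_i$ is disclosed as well. ∎

## 7. Large Overlap

We can now answer the questions of [2].

**Theorem 1:** Fix $0<\varepsilon<1$. For sufficiently large $k$ the following hold, with $o(1)$ tending to zero as $k\to\infty$ uniformly in $n$ and $r$.

a) If $m\le\ln k$ and $n\ge(1+\varepsilon)k^2/r$, then $S(n,k,r,0)\le(2+o(1))L+O(m^2/\varepsilon^2)$.

b) For all $n$ and $r$, $S(n,k,r,0)\ge(2-o(1))L+\frac16\min(m^2,L)$.

c) If $m\le\frac13\varepsilon^2\ln k$, then $S(n,k,r,0)>m/\varepsilon$ for all $n$, and $S(n,k,r,0)=\infty$ for $n\le(1-\varepsilon)k^2/r$.

**Proof:** a) Apply Lemma 6 with $w=8m/\varepsilon$, $d=1$, the counter of Lemma 4, and $h=|U|+1$. Here $K=k^{1-o(1)}$, so $h=(2+o(1))L$. We obtain
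$$t\le(2+o(1))L+O(m^2/\varepsilon^2)$$
queries with overlaps at most $\varepsilon r/8$. They may use too many records, so we spend the remaining overlap on merging records.

Each layer is a family of pairwise disjoint null types. By Lemma 5(iv), only $O(t^2)$ different families occur as layers. Put $\mu=(1+\varepsilon/2)m$. If a family occurs $\kappa$ times, replace all the records of those $\kappa$ layers by $\lceil\mu\kappa\rceil$ new records. For each type $R$ of the family, choose a uniformly random set of $\kappa$ of the new records and put them into every query of $R$. Make all these choices independently.

Query sizes are unchanged. The type of each new record is a disjoint union of null sets, so $X_0$ is still disclosed. Since $11K\le\varepsilon k/30$, the number of records is at most
$$\mu k+O(t^2)+11K+2\le(1+\varepsilon)mk\le n .$$

Fix two queries. A family changes their overlap only if they lie in different types of that family. It then adds a hypergeometric variable with mean at most $\kappa/\mu$ and variance at most $\kappa$. The total increase thus has mean at most $k/\mu$ and variance at most $k$. By Chebyshev's inequality it exceeds $k/\mu+t\sqrt k$ with probability at most $t^{-2}$. There are fewer than $t^2$ pairs, so for some choice every overlap is at most
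$$\frac{\varepsilon r}8+\frac r{1+\varepsilon/2}+t\sqrt k\le r\Bigl(1+\frac\varepsilon8-\frac\varepsilon3+o(1)\Bigr)\le r .$$

b) Take a smallest compromising family, of size $t$. We may assume $t\le3L$. Apply Lemma 1 with $m_0=\min(m,\sqrt L)$ in place of $m$. Since $\ln k=(1+o(1))L\ln L$, dividing (2) by $\ln L$ gives
$$t\ge(2-o(1))L+\frac{m_0^2\,t}{m_0^2+t}\cdot\frac{\ln m_0}{\ln L}.$$
In particular $t\ge L\ge m_0^2$. If $m_0\ge L^{1/3}$, the last term is therefore at least $m_0^2/6$. Otherwise $m_0^2=o(L)$ and the first term suffices.

c) Suppose a smallest compromising family has size $t\le m/\varepsilon$. In (2) we then have $1-\theta\le t/m^2\le1/(\varepsilon m)$, so
$$2\ln k\le t\bigl(\ln(t/m)+(1-\theta)\ln m+3\bigr)\le\frac{5m}{\varepsilon^2}\le\frac53\ln k .$$
This contradiction proves the first assertion.

For the second we use Johnson's counting argument [8]. By (1) and the Cauchy–Schwarz inequality, every allowed family satisfies $tk/n\le1+t/m$. If $n\le(1-\varepsilon)mk$, then $tk/n\ge(1+\varepsilon)t/m$, and hence $t\le m/\varepsilon$. So no allowed family is large enough to disclose a record. ∎

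**Corollary 1:** Fix $\varepsilon>0$, and let $k\to\infty$ with $n\ge(1+\varepsilon)k^2/r$. Then
$$S(n,k,r,0)\sim\frac{2\ln k}{\ln\ln k}\quad\text{if and only if}\quad\frac kr=o\Bigl(\sqrt{\frac{\ln k}{\ln\ln k}}\Bigr).$$

This is immediate from parts a) and b). Part c) shows that the lower bound $(2k-1)/r$ is too small by an unbounded factor whenever $m=o(\ln k)$. Taking $m\sim L$ shows that the security measure is not even $O(m+L)$. The size restriction and the overlap restriction together can cost the user more than any constant multiple of the sum of their separate lower bounds.

## 8. General Overlap and Many Records

**Theorem 2:** There are absolute positive constants $c,C,r_0$ with the following property. Let $r_0\le r\le k$ and $1\le d\le k$, and put $D=\max(d,\Lambda)$. Then
$$c\,(D+m\sqrt d)\le S_d(k,r)\le C\,(D+m\sqrt D).$$
In particular, $S_d(k,r)=\Theta(d+m\sqrt d)$ for $\Lambda\le d\le k$.

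**Proof:** We take $r_0$ large, so that $k$ is large too. The lower bound follows from Lemma 2 and Theorem 1b, since $\Lambda\le L$.

For the upper bound we may assume $d\le k/(2C_0)$, because a bounded number of attacks on disjoint sets of records then handles every $d\le k$. We use Lemma 6 with $w=m$. Then $k/w=r\ge C_0$, and $K\ge r/51-1$ is large enough for Lemma 4. There are two cases.

If $m\le\ln k$ or $d\ge L$, take the counter of Lemma 4 and $h=d+|U|$. In this case $L=O(D)$, so $h=d+O(L)=O(D)$.

If $m>\ln k$ and $d<L$, take
$$h=d+\lceil2\ln k/\ln m\rceil+3=O(D).$$
Then $h\le3L+4\le m$, so the group size in Lemma 5 satisfies $s\ge m/\sqrt h\ge\sqrt m\ge2$. The counter of Lemma 3 therefore fits in $h-d$ groups.

In both cases $h\le k/C_0$. Lemma 6 gives an allowed family that discloses $d$ records, and by Lemma 5(i) its size is $O(h+m\sqrt h)=O(D+m\sqrt D)$. ∎

**Corollary 2:** For fixed $\delta>0$, $S_1(k,r)=\Theta(k/r)$ throughout $1\le r\le k^{1-\delta}$, with constants depending only on $\delta$.

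**Proof:** Here $\Lambda\le1/\delta$, so Theorem 2 gives the upper bound for $r\ge r_0$. For $r<r_0$ use the bound $2k-1$ of [1]. The lower bound is that of [2]. ∎

## 9. Summary

We have studied overlap control for a user with no prior knowledge. When $k/r$ is constant, as in the questions of [2], and more generally when $k/r=o(\sqrt L)$, the security measure is now known asymptotically for every data base size outside the window $n=(1+o(1))k^2/r$. It is infinite below the window and $(2+o(1))\ln k/\ln\ln k$ above it. For every overlap above an absolute constant, and with $n$ unrestricted, the cost of disclosing $d$ records is known within a constant factor for $\Lambda\le d\le k$.

One range is not settled. For a single record in a sufficiently large data base, our bounds agree in order when $m=O(\sqrt L)$ and when $m\ge k^\delta$ for fixed $\delta>0$. Between these ranges they differ by a factor of at most $O(\sqrt\Lambda)$. We conjecture that the upper bound $\Lambda+m\sqrt\Lambda$ gives the correct order there too, so that disclosing one record always costs as much, up to a constant factor, as disclosing $\Lambda$ of them.
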